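# Lattice Soups: The Asymptotically Optimal Number of Backbones for Multi-Objective Logit Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging a few backbone language models is a cheap way to serve users who weight $n$ rewards differently. Bone Soup showed that it pays to train the backbones on mixed rewards, but left open how many backbones are needed and which mixtures to use. We study both questions for token-level logit merging of KL-regularized language models, in the worst case over base models, response lengths and rewards in $[0,1]$.

Fix $n$ and the KL coefficient $\eta$. As $\varepsilon\to0$, the number of models needed to come within KL divergence $\varepsilon$ of the optimal policy at every preference is $(c_n(\eta)+o(1))\ln^{n-1}(1/\varepsilon)$, and we identify $c_n(\eta)$ exactly as a capacity. Exactly optimized backbones attain this number with mixtures and merging coefficients that do not depend on the task. Even arbitrary task-specific models cannot improve the constant. As $\eta\to0$,

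$$c_n(\eta)\sim\frac{n}{(n-1)!}\,(2\pi^2\eta)^{-(n-1)}.$$

In this limit the optimum is attained by **Lattice Soup**, an explicit scheme on the lattice generated by Bone Soup's mixing directions. Up to scale and translation, no other lattice attains it. The usual simplex grid needs at least $2^{n-1}/n$ times as many backbones.

## 1 Introduction

Users disagree about how a language model should trade off objectives such as helpfulness, harmlessness and factuality, and training one model for each user is too expensive. Merging approaches to controllable multi-objective generation therefore train a small set of models in advance and combine them when a preference arrives.

Rewarded Soup (Rame et al., 2023) trains one model per reward and averages the weights. MOD (Shi et al., 2024) combines the logits of such models during decoding. Bone Soup (Xie et al., 2025) changes what is trained. Its $n$ *backbones* optimize mixed rewards, given by the columns of a symmetric circulant matrix, and its merging coefficients may be negative. Its theory covers two isotropic quadratic rewards, and the circulant form is supported by a comparison with eight other matrices. This leaves a basic question: *for the KL-regularized objective on which language models are actually trained, how many backbones does a soup need, and on which mixtures should they be trained?*

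We treat this as a sampling problem. The optimal logits are analytic functions of the preference, and each backbone is one sample of them. To compare designs that differ by a constant factor, we need the leading constant in the number of samples. We compute it, and find that under weak regularization it singles out the directions used by Bone Soup.

All our results concern logit merging with rewards in $[0,1]$. Backbone counts are worst-case and asymptotic as $\varepsilon\to0$, with $n$ and $\eta$ fixed. Our contributions are:

- **The number of backbones (Theorem 1).** We determine it, with its leading constant, for every $n$ and $\eta$. A fixed rule for choosing and merging backbones matches the best task-specific choice of arbitrary models.
- **An explicit scheme (Theorem 2).** Lattice Soup has closed-form coefficients. Its error decays exponentially in the inverse lattice spacing, uniformly in the response length, vocabulary and base model. Its leading constant is optimal as $\eta\to0$.
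- **The necessity of its ingredients (Theorem 3).** In the same limit, every other lattice shape is strictly worse. Convex merging of trained backbones needs a power of $1/\varepsilon$ in place of a power of $\ln(1/\varepsilon)$.

## 2 Problem Formulation and Analyses

### 2.1 Problem Formulation

Fix $n\ge2$ and $\eta>0$. Write $d=n-1$ and $L=\ln(1/\varepsilon)$. Let $\Delta\subset\mathbb R^n$ be the simplex of **preferences**, let $\bar\mu=\frac1n\mathbf 1$ be its center, and let $E=\{v\in\mathbb R^n:\sum_i v_i=0\}$.

A **task** consists of:

- a distribution on finitely many prompts $x$;
- a finite vocabulary and a finite response length;
- an autoregressive policy $P_{\rm sft}$ with positive token probabilities;
- a reward vector $r(x,y)\in[0,1]^n$ for each response $y$.

For a combination weight $w\in\bar\mu+E$, the **backbone** $P_w$ maximizes

$$J_w(Q)=\mathbb E_x\Big[\mathbb E_{y\sim Q(\cdot|x)}\langle w,r(x,y)\rangle-\eta\,\mathrm{KL}\big(Q(\cdot|x)\,\|\,P_{\rm sft}(\cdot|x)\big)\Big]$$

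over all policies. This is the objective used by Xie et al. Its maximizer is $P_w(y|x)\propto P_{\rm sft}(y|x)e^{\langle w,r(x,y)\rangle/\eta}$.

The **loss** of a policy $Q$ at $\mu\in\Delta$ is

$$\mathbb E_x\,\mathrm{KL}\big(Q(\cdot|x)\,\|\,P_\mu(\cdot|x)\big)=\big(J_\mu(P_\mu)-J_\mu(Q)\big)/\eta .$$

The loss also measures controllability. By Pinsker's inequality, loss $\varepsilon$ puts each of the $n$ expected rewards within $\sqrt{\varepsilon/2}$ of its value under $P_\mu$.

Let $\theta_j(s,a)$ be the logit that model $j$ gives to token $a$ after the prefix $s$, which includes the prompt. The **merge** with coefficients $\lambda\in\mathbb R^m$ is

$$Q_\lambda(a|s)\propto\exp\sum_{j=1}^m\lambda_j\theta_j(s,a).\tag{1}$$

The coefficients depend on the preference, but not on the prompt or prefix. Any architecture can implement (1) during decoding. If the logits are affine in the tuned weights and $\sum_j\lambda_j=1$, then (1) is also the result of merging the weights.

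We compare two extreme ways of choosing the models.

- $M_{\rm free}(\varepsilon)$ is the least $m$ such that every task has $m$ models whose merges reach loss at most $\varepsilon$ at every $\mu\in\Delta$. The logits are arbitrary, and both logits and coefficients may depend on the task. This covers jointly trained models.
- $M_{\rm rule}(\varepsilon)$ is the least $m$ for which one rule works for all tasks. A rule consists of weights $w_1,\dots,w_m\in\Delta$ and a map $\lambda:\Delta\to\mathbb R^m$ with $\sum_j\lambda_j=1$. Merging $P_{w_1},\dots,P_{w_m}$ must give $\mathrm{KL}(Q_{\lambda(\mu)}\|P_\mu)\le\varepsilon$ for every task, every prompt and every $\mu\in\Delta$.

Clearly $M_{\rm free}\le M_{\rm rule}$.

### 2.2 Problem Analyses

Up to normalization, the log-probability of a whole response under $P_w$ is affine in $w$. Token logits are not affine, because they account for all possible continuations.

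**Example 1.** *Take $n=2$, two binary tokens and a uniform base policy. The first token either commits to the rewards $(\frac12,\frac12)$ or defers. After deferring, the second token selects $(1,0)$ or $(0,1)$. Under $P_w$, the log-odds of deferring are*

$$\ln\cosh\frac{2w_1-1}{2\eta}.$$

*The backbones $(\beta,1-\beta)$ and $(1-\beta,\beta)$ have equal log-odds. Hence all their merges with $\lambda_1+\lambda_2=1$ defer with the same probability. For $\eta=0.1$, however, the optimal probability is $0.5$ at the center and about $0.99$ at a vertex. No choice of $\beta$ repairs this.*

The log-odds in Example 1 have their nearest complex singularities at $\|\operatorname{Im}w\|_1=\pi\eta$. We will show that no task has a closer singularity. The relevant domain is therefore the tube $\|\operatorname{Im}w\|_1<\pi\eta$, which is exhausted by

$$D_\rho=\{\bar\mu+v+iv':\ v,v'\in E,\ |v|<2\rho,\ \|v'\|_1<(1-1/\rho)\pi\eta\},\qquad\rho\ge2 .$$

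Here $|\cdot|$ is the Euclidean norm, and $D_\rho$ is viewed as a domain in $\mathbb C^d$. With $dd^c=2i\partial\bar\partial$, the Bedford–Taylor relative capacity is

$$\operatorname{Cap}(\Delta,D)=\sup\Big\{\int_\Delta(dd^cu)^d:\ u\text{ plurisubharmonic on }D,\ -1<u<0\Big\}.$$

It decreases as $D$ grows, so we may define

$$c_n(\eta)=\lim_{\rho\to\infty}\frac{\operatorname{Cap}(\Delta,D_\rho)}{d!\,(4\pi)^d},\qquad\qquad \nu_n(\eta)=\frac{n}{d!\,(2\pi^2\eta)^d}.$$

**Theorem 1.** *For every fixed $n\ge2$ and $\eta>0$,*

$$\lim_{\varepsilon\to0}\frac{M_{\rm free}(\varepsilon)}{\ln^{d}(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{M_{\rm rule}(\varepsilon)}{\ln^{d}(1/\varepsilon)}=c_n(\eta).$$

*Moreover, $c_n(\eta)\ge\nu_n(\eta)$ for all $\eta$, and $c_n(\eta)\le(1+O_n(\eta^{2/3}))\,\nu_n(\eta)$ for $\eta\le1$.*

*Proof.* See Appendix A.4. ∎

In the worst case, knowing the task and training the models jointly saves only a vanishing fraction of them. We call $\nu_n(\eta)$ the **Nyquist constant**.

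## 3 Lattice Soup: The Proposed Approach

### 3.1 Approach Overview

The rule behind Theorem 1 is not explicit. We now give an explicit scheme that approaches the Nyquist constant.

Think of a logit as a function of the preference, and decompose it into plane waves $e^{i\langle\omega,w\rangle}$ with $\omega\in E$. Analyticity in the tube makes the amplitudes decay like $e^{-\pi\eta\|\omega\|_\circ}$, where

$$\|\omega\|_\circ=\tfrac12\big(\max_i\omega_i-\min_i\omega_i\big)$$

is the norm on $E$ dual to $\|\cdot\|_1$. The frequencies that matter thus fill a dilate of

$$V=\{\omega\in E:\|\omega\|_\circ\le1\}.$$

A sampling lattice wastes nothing when its dual lattice tiles frequency space with copies of this band. This principle determines the backbones.

### 3.2 Placing the Backbone Models

The columns of Bone Soup's circulant matrix are $\bar\mu+\xi(\mathbf e_i-\bar\mu)$, where $\xi$ is its mixing parameter. Let $A^*$ be the lattice generated by the $n$ directions $\mathbf e_i-\bar\mu$. It is dual to the root lattice $A=\mathbb Z^n\cap E$, and the translates of $V$ by $2A$ tile $E$.

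Given a spacing $\xi>0$ and a margin parameter $R\ge3$, Lattice Soup trains one backbone for each point of

$$\mathcal B=\{w\in\bar\mu+\xi A^*:\ w_i\ge-R\eta\text{ for all }i\}.$$

The backbones can be trained independently. Those in the margin outside $\Delta$ put a negative weight, of size at most $R\eta$, on some rewards.

### 3.3 Computing the Merging Coefficients

For $v\in E$, define

$$S(v)=\frac1n\sum_{j=1}^n\cos v_j\prod_{i\ne j}\frac{\sin v_i}{v_i}.$$

Given $\mu\in\Delta$, set

$$\lambda_w(\mu)\ \propto\ S\Big(\frac{\pi(w-\mu)}{\xi}\Big)\exp\Big(-\frac{\pi^2|w-\mu|^2}{R^2\eta\,\xi}\Big)\,\mathbb 1\{|w-\mu|\le R\eta\},\tag{2}$$

normalized to sum to one over $w\in\mathcal B$. These coefficients take both signs and use no information about the task.

**Theorem 2.** *Let $n\ge2$ and $R\ge3$. There is a constant $C$, depending only on $n$ and $R$, such that the following hold whenever $\eta/\xi\ge C$.*

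*(a) For every task, prompt and $\mu\in\Delta$, the merge with coefficients (2) satisfies*

$$\mathrm{KL}(Q_{\lambda(\mu)}\,\|\,P_\mu)\le C\exp\Big(-\Big(1-\frac5{R^2}\Big)\frac{2\pi^2\eta}{\xi}\Big).$$

*(b) Suppose each $P_w$ is replaced by a policy $\tilde P_w$ with $|\ln\tilde P_w(y|x)-\ln P_w(y|x)|\le\tau$ for all $x,y$, where $\tau\le(\xi/\eta)^d/C$. Then (a) holds with $C(\eta/\xi)^{2d}\tau^2$ added to the right side.*

*Consequently, for fixed $\eta$ and $\varepsilon\to0$, Lattice Soup with exact backbones reaches loss $\varepsilon$ with*

$$|\mathcal B|=(1+o(1))\Big(\frac{1+nR\eta}{1-5/R^2}\Big)^{d}\nu_n(\eta)\,L^d.\tag{3}$$

*Proof.* See Appendix A.3. ∎

For $\eta\le1$, the choice $R=3\eta^{-1/3}$ makes the $d$-th power in (3) equal to $1+O_n(\eta^{2/3})$.

## 4 Comparison with Other Designs

The usual simplex grid $\{w\in\Delta:Nw\in\mathbb Z^n\}$ (Das and Dennis, 1998) lies on a scaled translate of $A$. To compare lattices, let $\Gamma\subset E$ be any full-rank lattice, let $\Gamma^*$ be its dual, and put

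$$\ell_\Gamma=\min_{0\ne\gamma\in\Gamma^*}\|\gamma\|_\circ,\qquad q(\Gamma)=\frac{\det\Gamma^*}{\sqrt n\,\ell_\Gamma^{\,d}},$$

where $\det$ denotes covolume. A **$\Gamma$-design** is a finite subset of some $w_0+\xi\Gamma\subset\bar\mu+E$ that includes all points of $w_0+\xi\Gamma$ lying in $\Delta$.

**Theorem 3.** *Fix $n\ge2$ and $\eta>0$, and let $\varepsilon\to0$.*

*(a) Fix $\Gamma$. Suppose the backbones of a $\Gamma$-design can be merged to loss at most $\varepsilon$ for every task and preference, with arbitrary task-dependent coefficients. Then the design has at least*

$$(1-o(1))\,q(\Gamma)\,\nu_n(\eta)L^d$$

*points. We have $q(\Gamma)\ge1$, with equality if and only if $\Gamma$ is a scalar multiple of $A^*$. For the simplex grid, $q(A)=2^{n-1}/n$.*

*(b) There is a task on which convex merges of backbones $P_w$ with $w\in\Delta$ need $\Omega(\varepsilon^{-d/4})$ backbones to reach loss $\varepsilon$ at every preference.*

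*Proof.* See Appendix A.5. ∎

| Number of objectives $n$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Overhead $q(A)$ of the simplex grid | 1 | 4/3 | 2 | 3.2 | 51.2 |

The gap cannot be seen with two objectives. With three, both lattices are hexagonal, and the gain comes from a rotation by $30^\circ$.

## 5 Related Work

The closest work concerns model soups, decoding-time merging and policy portfolios. Appendix A.1 compares these with our results and credits the mathematical ideas that we use.

## 6 Conclusions

We determined the worst-case number of models needed for high-accuracy multi-objective logit merging, including its leading constant. Independently trained backbones chosen by a fixed rule attain it. As the regularization weakens, the only optimal lattice shape is the one generated by Bone Soup's mixing directions.

## 7 Limitations

1. The counts are asymptotic and worst-case. Particular tasks may need far fewer backbones, and we report no experiments.
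2. The results do not cover prompt-dependent routing, or weight merging when the logits are nonlinear in the tuned weights.
3. The upper bounds require exact backbones or, for Lattice Soup, the uniform accuracy of Theorem 2(b).
4. Lattice Soup is proved optimal only in the limit $\eta\to0$. For fixed $\eta$, our optimal rule is not explicit.

## A Appendix

### A.1 Related Work

**Merging and portfolios.** Rame et al. (2023) and Xie et al. (2025) analyze soups for quadratic rewards. We take the use of mixed-reward backbones with signed coefficients from Xie et al. Shi et al. (2024) and Liu et al. (2024) derive exact product formulas for whole responses and approximate them token by token.

Chow et al. (2026) bound the error of logit merging in terms of the approximation residual of a given basis. Kim et al. (2026) select one policy from a portfolio, whose size bound is polynomial in the inverse tolerance. Their setting allows more general regularizers. For KL regularization, our merges need only polylogarithmically many models, and the count is asymptotically exact.

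**Approximation theory.** Fast approximation of analytic solution maps is well known (Bachmayr and Cohen, 2015; Dong et al., 2024), as is the use of zero-free regions to interpolate log-partition functions (Barvinok, 2016). The capacity enters through the solution of Kolmogorov's width problem by Zakharyuta and Nivoche, in the form given by Bandtlow and Nivoche (2019).

**Other tools.** The tiling principle is due to Petersen and Middleton (1962), and the density argument follows Landau (1967). The Gaussian window follows Qian (2003), and the construction of $S$ is of the type used by Ye and Entezari (2012). The geometry of $A$ and $A^*$ is classical (Conway and Sloane, 1999). Lemma 1 combines a BMO-type norm (Kazamaki, 1994) with the argument of Khasminskii (1959). Lemma 3 extracts plane waves from ridge functions as in Barron (1993), and uses a barycentric spanner (Awerbuch and Kleinberg, 2004).

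### A.2 Preliminaries

We use the Fourier transform $\hat h(\omega)=\int h(v)e^{-i\langle\omega,v\rangle}dv$ and extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. We write $\operatorname{osc}$ for maximum minus minimum.

**Geometry.** We have $\operatorname{vol}\Delta=\sqrt n/d!$, $\det A=\sqrt n$ and $\det A^*=1/\sqrt n$.

Each point of $V$ is the orthogonal projection of a unique point of $[0,2]^n$ whose smallest coordinate is zero. So $V$ is the union of the projections of $n$ facets of this cube. These projections have disjoint interiors and volume $2^d/\sqrt n$ each. Thus

$$\operatorname{vol}V=2^d\sqrt n=\det(2A).$$

Every nonzero $\gamma\in A$ has $\|\gamma\|_\circ\ge1$, so the translates of $V$ by $2A$ have disjoint interiors. By the volume identity they tile $E$.

For $v\in E$, the average of $e^{i\langle u,v\rangle}$ over the $j$-th projected facet is $e^{-iv_j}\prod_{i\ne j}(\sin v_i)/v_i$. Since $V=-V$, taking real parts gives

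$$S(v)=\frac1{\operatorname{vol}V}\int_Ve^{-i\langle u,v\rangle}du.\tag{4}$$

**A norm on logit errors.** Fix a prompt and a policy $P$ with positive probabilities. Let $s_t$ be the prefix with $t$ response tokens. Sums and products over $t$ run over nonterminal prefixes. For a complex table $U(s,a)$, put

$$\sigma(s)=\sum_aP(a|s)|U(s,a)|^2,\qquad B(s)=\mathbb E_P\Big[\sum_{t\ge|s|}\sigma(s_t)\,\Big|\,s\Big],$$

$$\|U\|_P=\max\Big\{\max_{s,a}|U(s,a)|,\ \max_s\sqrt{B(s)}\Big\}.$$

This is a norm, and $\|\operatorname{Re}U\|_P\le\|U\|_P$.

**Lemma 1.** *Let $U$ be real with $\|U\|_P\le\alpha$, where $0<\alpha\le1/3$. Let $Q(a|s)\propto P(a|s)e^{U(s,a)}$. Then $\mathrm{KL}(Q\|P)\le3\alpha^2$.*

*Proof.* At a prefix $s$, let $q_z\propto P(\cdot|s)e^{zU(s,\cdot)}$ for $z\in[0,1]$. Then $q_z\le e^{2\alpha}P(\cdot|s)$, so

$$\mathrm{KL}(q_1\|q_0)=\int_0^1z\operatorname{Var}_{q_z}(U(s,\cdot))\,dz\le\tfrac12e^{2\alpha}\sigma(s)\le\sigma(s).$$

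By the chain rule, $\mathrm{KL}(Q\|P)\le X:=\mathbb E_Q\sum_t\sigma(s_t)$.

Let $\Phi(s)=\mathbb E_P\big[\prod_{t\ge|s|}(1+\sigma(s_t)/(2\alpha^2))\mid s\big]$. We claim that $\Phi(s)\le1+B(s)/\alpha^2\le2$. This holds at complete responses. If it holds at the children of $s$, then

$$\Phi(s)=\Big(1+\frac{\sigma(s)}{2\alpha^2}\Big)\mathbb E_a\Phi(sa)\le1+\frac{\mathbb E_aB(sa)}{\alpha^2}+\frac{\sigma(s)}{\alpha^2}=1+\frac{B(s)}{\alpha^2}.$$

The claim follows by backward induction.

We have $\sigma/(2\alpha^2)\le\frac12$, and $\ln(1+z)\ge0.8z$ on $[0,\frac12]$. The inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^h$ now gives $0.4X/\alpha^2\le X+\ln2$. Hence $X\le3\alpha^2$. ∎

**Lemma 2.** *Let $Y$ be a complex function of the response with $\operatorname{osc}\operatorname{Re}Y\le b$ and $\operatorname{osc}\operatorname{Im}Y\le(1-\delta)\pi$, where $0<\delta\le1$. Put*

$$Z_s=\mathbb E_P[e^Y|s],\qquad U_Y(s,a)=\operatorname{Log}(Z_{sa}/Z_s).$$

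*Then $\|U_Y\|_P\le2e^b/\delta$. The map $Y\mapsto U_Y$ is holomorphic on $\{\operatorname{osc}\operatorname{Im}Y<\pi\}$.*

*Proof.* Adding a constant to $Y$ does not change the ratios. We may therefore assume $|\operatorname{Re}Y|\le b/2$ and $|\operatorname{Im}Y|\le(1-\delta)\pi/2$. Then

$$|Z_s|\le e^{b/2},\qquad \operatorname{Re}Z_s\ge e^{-b/2}\sin(\pi\delta/2)\ge\delta e^{-b/2}.$$

The ratios avoid $(-\infty,0]$, which gives holomorphy. Bounding the derivative of the logarithm on this half-plane gives

$$|U_Y(s,a)|\le\delta^{-1}e^{b/2}|Z_{sa}-Z_s|.$$

Under $P$, the process $Z_{s_t}$ is a martingale bounded by $e^{b/2}$. Its increments have modulus at most $2e^{b/2}$. By orthogonality, the expected sum of their squared moduli from any prefix is at most $e^b$. Both parts of the norm bound follow. ∎

Now take $P=P_\mu$ and set $F(z)=U_{\langle z,r\rangle}$ for $z\in E+iE$ with $\|\operatorname{Im}z\|_1<\pi$. Since $r\in[0,1]^n$, Lemma 2 gives

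$$F(0)=0,\qquad\|F(z)\|_P\le\frac2\delta\,e^{\|\operatorname{Re}z\|_1}\quad\text{if }\|\operatorname{Im}z\|_1\le(1-\delta)\pi.\tag{5}$$

Also, $\ln P_w(a|s)=\ln P_\mu(a|s)+F((w-\mu)/\eta)(s,a)$. A merge with $\sum_j\lambda_j=1$ is therefore the policy $Q$ of Lemma 1 for

$$U=\sum_j\lambda_jF\big((w_j-\mu)/\eta\big).\tag{6}$$

### A.3 The Proof of Theorem 2

Constants in this subsection depend only on $n$ and $R$. Put $k=\pi\eta/\xi$ and assume $k\ge1$. As $w$ ranges over $\bar\mu+\xi A^*$, the point $v=(w-\mu)/\eta$ ranges over a translate $\Lambda=v_0+(\pi/k)A^*$. Every point with $|v|\le R$ corresponds to a backbone in $\mathcal B$, and its unnormalized coefficient is

$$K(v)=S(kv)e^{-\pi k|v|^2/R^2}.$$

We claim that every scalar holomorphic $f$ satisfying the growth bound in (5) obeys

$$\Big|f(0)-\sum_{v\in\Lambda,\ |v|\le R}K(v)f(v)\Big|\le Ce^{-\pi k(1-5/R^2)}.\tag{7}$$

**Fourier decay.** Let $G(z)=f(z)e^{-\pi k\langle z,z\rangle/R^2}$ and $\delta=1/(20R^2)$. Given $\omega\neq0$, let $i$ and $j$ index its largest and smallest coordinates. Shift the Fourier integral to imaginary part $-(1-\delta)\frac\pi2(\mathbf e_i-\mathbf e_j)$. The Gaussian decay justifies the shift, and the squared length of the shift is at most $\pi^2/2$. We obtain

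$$|\hat G(\omega)|\le C\exp\Big(\frac{\pi^3k}{2R^2}-(1-\delta)\pi\|\omega\|_\circ\Big).$$

Since $\pi^2/2+1/20<5$, integration gives

$$\int_{E\setminus kV}|\hat G|\le Ce^{-\pi k(1-5/R^2)}.$$

**Aliasing.** Both $G$ and $\hat G$ decay exponentially, so Poisson summation applies:

$$\sum_{v\in\Lambda}G(v)e^{-i\langle\omega,v\rangle}=\frac{\operatorname{vol}(kV)}{(2\pi)^d}\sum_{\gamma\in2kA}e^{i\langle\gamma,v_0\rangle}\hat G(\omega+\gamma).$$

Averaging over $\omega\in kV$ and using (4),

$$\sum_{v\in\Lambda}G(v)S(kv)=(2\pi)^{-d}\sum_{\gamma\in2kA}e^{i\langle\gamma,v_0\rangle}\int_{kV+\gamma}\hat G .$$

The sets $kV+\gamma$ tile $E$, and $f(0)=(2\pi)^{-d}\int_E\hat G$. So the left side differs from $f(0)$ by at most $2(2\pi)^{-d}\int_{E\setminus kV}|\hat G|$.

**Truncation.** Since $|S|\le1$, the terms with $|v|>R$ contribute at most

$$2e^{-\pi(k-1/2)}\sum_{v\in\Lambda}e^{\|v\|_1-\pi|v|^2/(2R^2)}\le Ck^de^{-\pi k}.$$

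This proves (7).

**Part (a).** Taking $f=1$ shows that the normalizer in (2) is at least $\frac12$ for large $k$. Next take $f=\varphi\circ F$, where $\varphi$ ranges over the linear functionals of norm one. By duality, the table (6) satisfies $\|U\|_P\le Ce^{-\pi k(1-5/R^2)}$. Lemma 1 gives (a).

**Part (b).** Write $\tilde P_w=P_we^\zeta$ with $|\zeta|\le\tau$. For $|v|\le R$, Lemma 2 shows that $z\mapsto U_{\langle v,r\rangle+z\zeta/\tau}$ is holomorphic and bounded by $C$ on the unit disc. By the Schwarz lemma, its values at $z=\tau$ and $z=0$ differ by at most $C\tau$ in norm.

There are $O(k^d)$ nonzero coefficients, each of modulus at most $2$. Hence (6) changes by at most $Ck^d\tau$, and Lemma 1 gives (b).

**The count.** The set $\mathcal B$ consists of the lattice points in the dilate of $\Delta$ about $\bar\mu$ by the factor $1+nR\eta$. As $\xi\to0$,

$$|\mathcal B|\sim\frac n{d!}\Big(\frac{1+nR\eta}{\xi}\Big)^d.$$

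Choosing $\xi$ so that the bound in (a) equals $\varepsilon$ gives (3). ∎

### A.4 The Proof of Theorem 1

From now on, constants may depend on $n$, $\eta$ and $\rho$, and $\varepsilon$ is sufficiently small. The notation $\operatorname{dist}$ refers to the supremum norm on $\Delta$.

We use the following result.

> **Width theorem** (Bandtlow and Nivoche, 2019, Theorem 1.1). Let $D\subset\mathbb C^d$ be a strictly hyperconvex domain, and let $K\subset D$ be compact and non-pluripolar. Let $\kappa_m$ be the Kolmogorov $m$-width in $C(K)$ of the holomorphic functions on $D$ bounded by one. Then
> $$\lim_{m\to\infty}\frac{-\ln\kappa_m}{m^{1/d}}=2\pi\Big(\frac{d!}{\operatorname{Cap}(K,D)}\Big)^{1/d}.$$

Strict hyperconvexity means that $D=\{\varrho<0\}$ for a continuous plurisubharmonic exhaustion $\varrho:\Omega\to(-\infty,1)$ of a bounded domain $\Omega$. The bounded convex domain $D_\rho$ qualifies: take $\varrho$ to be its Minkowski functional minus one. The simplex is non-pluripolar because it contains a real $d$-dimensional cube.

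Writing $c^{(\rho)}=\operatorname{Cap}(\Delta,D_\rho)/(d!(4\pi)^d)$, we obtain

$$\kappa_m(\rho)=\exp\Big(-\big(\tfrac12+o(1)\big)\big(m/c^{(\rho)}\big)^{1/d}\Big).\tag{8}$$

#### A.4.1 The upper bound

Fix $\rho$. Choose an $m$-dimensional space $W\subset C(\Delta)$ that contains the constants and approximates the unit ball of $H^\infty(D_\rho)$ with an error $\kappa$ of the form (8).

Choose $w_1,\dots,w_m\in\Delta$ to maximize the modulus of the evaluation determinant of a basis of $W$. By Cramer's rule, the Lagrange functions $l_j\in W$ satisfy $|l_j|\le1$. They sum to one because $1\in W$. Interpolation reproduces $W$, so

$$\Big|f(\mu)-\sum_jl_j(\mu)f(w_j)\Big|\le(m+1)\,\kappa\sup_{D_\rho}|f|\qquad\text{for all }f\in H^\infty(D_\rho).$$

Apply this to $f(z)=\varphi(F((z-\mu)/\eta))$ for all functionals $\varphi$ of norm one. By (5), these functions are bounded on $D_\rho$ uniformly in the task, the prompt and $\mu$. They vanish at $\mu$.

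Set $\lambda_j=\operatorname{Re}l_j(\mu)$. Since $F$ is real at real points, the table (6) has norm at most $Cm\kappa$. For large $m$, Lemma 1 bounds the KL divergence by $Cm^2\kappa^2$. Hence $\limsup M_{\rm rule}/L^d\le c^{(\rho)}$. Letting $\rho\to\infty$,

$$\limsup_{\varepsilon\to0}M_{\rm rule}(\varepsilon)/L^d\le c_n(\eta).\tag{9}$$

#### A.4.2 Hard prompts

For $x=(u,b)\in V\times\mathbb R$, define a prompt with two tokens $y_1,y_2\in\{\pm1\}$. With $c=\frac12(\max_iu_i+\min_iu_i)$, set

$$P_{\rm sft}(y|x)\propto e^{y_2(y_1+b+c/\eta)/2},\qquad r(x,y)=\tfrac12\big(\mathbf 1+y_2(u-c\mathbf 1)\big)\in[0,1]^n .$$

Then $P_w(y|x)\propto e^{y_2(y_1+t)/2}$, where $t=b+\langle u,w\rangle/\eta$. The log-odds of the first token are

$$f_x(w)=\phi\big(b+\langle u,w\rangle/\eta\big),\qquad\phi(t)=\ln\frac{\cosh((t+1)/2)}{\cosh((t-1)/2)}\in(-1,1).$$

Suppose $Q$ has KL divergence at most $\varepsilon'\le1/50$ from $P_\mu$ on this prompt. By Pinsker's inequality, their first-token probabilities differ by at most $\sqrt{\varepsilon'/2}\le0.1$. Both then lie in $[0.16,0.84]$, where the log-odds function has derivative below $7.5$. Therefore

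$$\Big|\ln\frac{Q(y_1=1|x)}{Q(y_1=-1|x)}-f_x(\mu)\Big|\le6\sqrt{\varepsilon'}.\tag{10}$$

The function $\psi(t)=\phi(t+1)-\phi(t-1)$ is the convolution of the logistic density $\frac14\operatorname{sech}^2(t/2)$ with two copies of $\mathbb 1_{[-1,1]}$. Consequently,

$$0\le\psi(t)\le4e^{2-|t|},\qquad\hat\psi(k)=\frac{4\pi\sin^2k}{k\sinh\pi k}.\tag{11}$$

**Lemma 3.** *There is a complex space $W\subset C(\Delta)$ with $\dim W\le M_{\rm free}(\varepsilon)$ such that, for every $\omega\in E$,*

$$\operatorname{dist}\big(e^{i\langle\omega,\cdot\rangle},W\big)\le L^C\sqrt\varepsilon\,(1+|\omega|)\,e^{\pi\eta\|\omega\|_\circ}.$$

*Proof.* We first select a small task. The function $\phi$ is bounded and holomorphic on $|\operatorname{Im}t|\le\pi/2$, so the $f_x$ are uniformly bounded in $H^\infty(D_2)$. By (8), they have $\varepsilon$-approximants $\tilde f_x$ spanning a real space of dimension $p=O(L^d)$.

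Choose $x_1,\dots,x_p$ so that $|\det(\tilde f_{x_1},\dots,\tilde f_{x_p})|$ is at least half its supremum. By Cramer's rule, every $\tilde f_x$ is a combination of these functions with coefficients of modulus at most $2$. Thus $f_x$ is within $(2p+1)\varepsilon$ of the same combination of the $f_{x_j}$.

Consider the task that is uniform on $x_1,\dots,x_p$, and take $M_{\rm free}(\varepsilon)$ models that serve it. The first-token log-odds of each model form a vector in $\mathbb R^p$. Let $\Pi$ be the orthogonal projection onto the span of these vectors. The log-odds vector of every merge lies in this span.

Loss $\varepsilon$ implies KL divergence at most $p\varepsilon$ on each prompt. By (10), the vector $\mathbf f(\mu)=(f_{x_j}(\mu))_j$ therefore satisfies

$$|\mathbf f(\mu)-\Pi\mathbf f(\mu)|\le6p\sqrt\varepsilon\qquad\text{for all }\mu\in\Delta.$$

Let $W$ be spanned by the coordinates of $\Pi\mathbf f(\cdot)$. These are continuous, and $\dim W\le\operatorname{rank}\Pi\le M_{\rm free}(\varepsilon)$. Combining the two approximations,

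$$\operatorname{dist}(f_x,W)\le L^C\sqrt\varepsilon\qquad\text{for every }x\in V\times\mathbb R.$$

Given $\omega$, choose $k\in\frac\pi2+\pi\mathbb Z_{\ge0}$ with $\eta\|\omega\|_\circ\le k\le\eta\|\omega\|_\circ+\pi$, and put $u=\eta\omega/k\in V$. Then

$$\hat\psi(k)\,e^{i\langle\omega,\cdot\rangle}=\int_{\mathbb R}\big(f_{(u,b+1)}-f_{(u,b-1)}\big)e^{-ikb}\,db .$$

The part with $|b|\le L$ is within $L^C\sqrt\varepsilon$ of $W$. By (11), the rest has supremum norm $O(\varepsilon)$. Dividing by $\hat\psi(k)\ge8\pi e^{-\pi k}/k$ finishes the proof. ∎

#### A.4.3 The Nyquist lower bound

Let $m=M_{\rm free}(\varepsilon)$ and take $W$ from Lemma 3. Fix $\delta\in(0,1)$ and put

$$\Omega=\frac{(1-\delta)L}{2\pi\eta}\,V.$$

Uniformly over $\omega\in\Omega$, the plane wave of frequency $\omega$ is within $o(1)$ of $W$.

Let $(g_j)$ be an orthonormal basis of $W$ in $L^2(\Delta)$, extended by zero outside $\Delta$. The squared norm of the projection of that plane wave onto $W$ is $\sum_j|\hat g_j(\omega)|^2$. By Plancherel's theorem,

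$$(1-o(1))\operatorname{vol}\Delta\cdot\operatorname{vol}\Omega\le\sum_j\int_\Omega|\hat g_j|^2\le(2\pi)^dm .$$

Substituting the volumes and letting $\delta\to0$ gives

$$\liminf_{\varepsilon\to0}M_{\rm free}(\varepsilon)/L^d\ge\nu_n(\eta).\tag{12}$$

#### A.4.4 The capacity lower bound

We show that $W$, multiplied by one fixed function, approximates the whole unit ball of $H^\infty(D_\rho)$. Translate $\bar\mu$ to the origin, so that $\Delta\subset\{|v|\le1\}$. This leaves the plane waves unchanged. Fix $\rho$ large enough that

$$\beta:=\frac8\rho+\frac{4\pi^2\eta^2}{\rho^2}<\frac14 .$$

Let $f$ be holomorphic on $D_\rho$ with $|f|\le1$. Put $a=4L/\rho^2$ and $G(z)=f(z)e^{-a\langle z,z\rangle}$. Fix a smooth function $\chi$ that equals one on $|v|\le\rho$ and has compact support in $|v|<2\rho$. Let $h=\chi G$ on $E$.

Given $\omega$, choose $v'\in E$ with $\|v'\|_1=(1-2/\rho)\pi\eta$ and $\langle\omega,v'\rangle=-\|v'\|_1\|\omega\|_\circ$. For $s\in[0,1]$, define

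$$I(s)=\int_E\chi(v)\,G(v+isv')\,e^{-i\langle\omega,v+isv'\rangle}dv .$$

By holomorphy and integration by parts, $I'(s)$ is the same integral with $\chi$ replaced by $-i\,\partial_{v'}\chi$. On the support of this derivative, $e^{-a|v|^2}\le\varepsilon^4$. Since $\hat h(\omega)=I(1)-\int_0^1I'(s)\,ds$,

$$|\hat h(\omega)|\le Ce^{a\pi^2\eta^2}\Big(e^{-(1-2/\rho)\pi\eta\|\omega\|_\circ}+\varepsilon^4\Big).$$

We use this bound in two ranges.

- If $\pi\eta\|\omega\|_\circ\le4L$, then $|\hat h(\omega)|\le C\varepsilon^{-\beta}e^{-\pi\eta\|\omega\|_\circ}$.
- Otherwise $|\hat h(\omega)|\le C\varepsilon^{4-\beta}\le C\varepsilon^2$. Cauchy's estimates bound the derivatives of $h$ up to order $2d+2$ by $L^C$, so also $|\hat h(\omega)|\le L^C|\omega|^{-2d-2}$. The geometric mean of the two bounds gives $|\hat h(\omega)|\le L^C\varepsilon|\omega|^{-d-1}$.

Now apply Fourier inversion. Use Lemma 3 in the first range, and the trivial bound $\operatorname{dist}(e^{i\langle\omega,\cdot\rangle},W)\le1$ in the second. This gives

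$$\operatorname{dist}(h,W)\le L^C\varepsilon^{1/2-\beta}.$$

On $\Delta$ we have $f=e^{a|v|^2}h$ and $e^{a|v|^2}\le\varepsilon^{-\beta}$. The space $e^{a|v|^2}W$ does not depend on $f$ and has dimension at most $m$. Hence

$$\kappa_{m+1}(\rho)\le L^C\varepsilon^{1/2-2\beta}.$$

By (12), $m\to\infty$ as $\varepsilon\to0$, so (8) applies and yields

$$\liminf_{\varepsilon\to0}M_{\rm free}(\varepsilon)/L^d\ge(1-4\beta)^dc^{(\rho)}.$$

As $\rho\to\infty$, the right side tends to $c_n(\eta)$. Together with (9) and $M_{\rm free}\le M_{\rm rule}$, this proves both limits in Theorem 1.

The bound $c_n(\eta)\ge\nu_n(\eta)$ follows from (12). The upper bound on $c_n(\eta)$ follows from $M_{\rm free}\le|\mathcal B|$ and (3) with $R=3\eta^{-1/3}$. ∎

### A.5 The Proof of Theorem 3

#### A.5.1 The spacing of a lattice design

Let the design have $m$ points. We may assume $m\le L^{d+1}$, since otherwise the bound is immediate. Put $\xi_\varepsilon=2\pi^2\eta\ell_\Gamma/L$ and fix $\delta>0$. We claim that $\xi\le(1+\delta)\xi_\varepsilon$ for small $\varepsilon$.

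Suppose not. Divide $\xi$ by a positive integer to obtain $\xi'\in[(1+\delta)\xi_\varepsilon,\,2(1+\delta)\xi_\varepsilon]$. The design still lies in $w_0+\xi'\Gamma$. Choose $\gamma\in\Gamma^*$ with $\|\gamma\|_\circ=\ell_\Gamma$, and set $\omega=\pi\gamma/\xi'$.

Since $\xi'\to0$, some $\mu\in\Delta$ has $\langle\omega,\mu-w_0\rangle\in\frac\pi2+\pi\mathbb Z$. Then $\cos\langle\omega,w-\mu\rangle=0$ at every design point $w$. Choose $k$ and $u=\eta\omega/k$ as in Lemma 3, so that

$$\pi k\le\frac{L}{2(1+\delta)}+\pi^2.\tag{13}$$

Fix a real, even Schwartz function $\chi_0$ with $\chi_0(0)=1$ and with $\hat\chi_0$ supported in $[-1,1]$. Let $h(t)=\chi_0(t)\cos kt$. On the support of $\hat h$, formula (11) shows that $1/\hat\psi$ and its first two derivatives are $O(ke^{\pi k})$. The inverse transform $g_0$ of $\hat h/\hat\psi$ is therefore real and satisfies

$$|g_0(b)|\le\frac{Cke^{\pi k}}{1+b^2}.$$

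With $g(b)=g_0(b+1)-g_0(b-1)$, we obtain $h=\psi*g_0=\phi*g$ and $\|g\|_1\le Cke^{\pi k}$.

Thus $w\mapsto h(\langle u,w-\mu\rangle/\eta)$ is a signed mixture of the functions $f_x$ with total mass $\|g\|_1$. It equals one at $\mu$ and zero at each design point $w_j$.

The mean of a random vector in $\mathbb R^{m+1}$ lies in the convex hull of its range. By Carathéodory's theorem, there are therefore at most $m+2$ prompts $x$ and real numbers $c_x$ such that

$$\sum_x|c_x|\le\|g\|_1,\qquad\sum_xc_xf_x(\mu)=1,\qquad\sum_xc_xf_x(w_j)=0\quad\text{for all }j.$$

Take the task that is uniform on these prompts. If any coefficients $\lambda$ give loss at most $\varepsilon$ at $\mu$, then (10) yields

$$1=\sum_xc_x\Big(f_x(\mu)-\sum_j\lambda_jf_x(w_j)\Big)\le Cke^{\pi k}\sqrt{(m+2)\varepsilon}.$$

By (13), the right side tends to zero. This contradiction proves the claim.

Counting the lattice points in $\Delta$ and letting $\delta\to0$ gives

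$$m\ge(1-o(1))\frac{\sqrt n}{d!}\,\frac{\det\Gamma^*}{\xi_\varepsilon^d}=(1-o(1))\,q(\Gamma)\,\nu_n(\eta)L^d .$$

#### A.5.2 Uniqueness of the optimal lattice

The minimum of $\|\cdot\|_\circ$ on nonzero vectors is $1$ for $A$ and $\frac12$ for $A^*$. Hence $q(A^*)=1$ and $q(A)=2^d/n$.

The quantity $q$ is scale invariant, so assume $\ell_\Gamma=1$. The translates of $T=V/2$ by $\Gamma^*$ then have disjoint interiors. Thus $\det\Gamma^*\ge\operatorname{vol}T=\sqrt n$, which says that $q(\Gamma)\ge1$. If equality holds, these translates tile $E$. We show that this forces $\Gamma^*=A$. The case $n=2$ is immediate, so let $n\ge3$.

Represent points modulo $\mathbb R\mathbf 1$, so that

$$T=\{z:z_i-z_j\le1\text{ for all }i,j\}.$$

If a constraint is tight, then $i$ is a largest coordinate and $j$ is a smallest one. So any two facets that meet have normals with nonnegative inner product. Every dihedral angle of $T$ is therefore at least $90^\circ$.

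Consider the facet

$$T_{12}=\{z_1=1,\ z_2=0,\ 0\le z_i\le1\text{ for }i\ge3\}.$$

A generic point of $T_{12}$ lies in the relative interior of the opposite facet of another tile $T+\gamma$. This forces $\gamma=(1,-1,t_3,\dots,t_n)$ with all $|t_i|<1$.

Suppose some $t_i\ne0$. The relative interior of that opposite facet then contains a relatively open part of one of the ridges $T_{12}\cap\{z_i=0\}$ and $T_{12}\cap\{z_i=1\}$. At a generic point of this part, each tile containing the point is locally a half-space or a wedge along the ridge. Their angles must sum to $360^\circ$.

The tile $T$ contributes $120^\circ$, and $T+\gamma$ contributes $180^\circ$. The remaining $60^\circ$ cannot be filled by angles of at least $90^\circ$. So all $t_i$ vanish, and $\mathbf e_1-\mathbf e_2\in\Gamma^*$.

The same argument applies to every facet, so $A\subset\Gamma^*$. The covolumes agree, and hence $\Gamma^*=A$. This completes (a).

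#### A.5.3 Convex merging

Use two tokens in $\{\pm1\}$, a uniform base policy, and $2n$ equally likely prompts, two for each $i$. On both prompts for $i$, all rewards other than $r_i$ vanish. On the first, $r_i=\mathbb 1\{y_1=1\}$. On the second, $r_i=\mathbb 1\{y_1=y_2=1\}$.

The first-token log-odds of $P_w$ are $w_i/\eta$ and $h(w_i)$, respectively, where

$$h(t)=\ln\frac{1+e^{t/\eta}}2 .$$

Both are bounded on $\Delta$. As in (10), loss $\varepsilon$ at $\mu$ implies, for every $i$,

$$\sum_j\lambda_jw_{j,i}=\mu_i+O(\sqrt\varepsilon),\qquad\sum_j\lambda_jh(w_{j,i})=h(\mu_i)+O(\sqrt\varepsilon).$$

The function $h$ is strongly convex on $[0,1]$. If $\lambda_j\ge0$ and $\sum_j\lambda_j=1$, it follows that

$$\sum_j\lambda_j|w_j-\mu|^2=O(\sqrt\varepsilon).$$

Every $\mu\in\Delta$ is therefore within $O(\varepsilon^{1/4})$ of a backbone weight. Comparing volumes gives $m=\Omega(\varepsilon^{-d/4})$, which proves (b). ∎
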